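# How much repression does a gene network need to be a switch?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Uncoupled Max Cal approximation places the critical point of the two-gene toggle switch at $\Lambda|K|=e$, where $\Lambda$ is the unrepressed protein number and $K<0$ is the coupling. We ask how far this constant extends to larger stochastic repression networks. We measure repression by the spectral radius $\rho$ of the matrix $(1-e^{K_{ij}})\Lambda_j$. When each single molecule has little effect, no wiring can switch below $\rho=e$, up to an explicit correction. This bound is sharp and does not need detailed balance. The same threshold holds for reciprocal networks with bounded row sums. But it is not universal. Using strong one-way repression and widely separated protein lifetimes, we construct networks of $N$ genes with $\rho<2.51$ that remember their state for a time exponential in $N$. Their Uncoupled equations have only one fixed point.

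## Predicting whether a network can switch from the strengths of its links

Consider the following design problem. You have a collection of genes, and you may let any of them repress any other. You want the circuit to store one bit for a long time, despite the randomness of protein production and decay. How little repression will do?

The standard design is the toggle switch, in which two genes repress each other [1]. Weistuch, Agozzino, Mujica-Parodi and Dill [2] applied their Uncoupled approximation to a Maximum Caliber (Max Cal) model of this circuit [3]. They obtained the critical coupling
$$K_c=-e^{1-h_P-h_S},\qquad\text{that is,}\qquad \Lambda|K_c|=e,\quad \Lambda=e^{h_P+h_S}, \tag{1}$$
and proposed using the method on larger networks. Could a larger network do better than Eq. (1)?

There is reason to think not. A network with symmetric couplings is a repulsive gas in equilibrium. For such gases, $e$ is a known threshold below which there is no phase transition. This goes back to Weitz's theorem on the hard-core model [4] and its extensions [5,6], and there are corresponding results on fast relaxation [7–9].

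However, gene regulation is usually one-way, and then there is no Gibbs distribution to which these arguments apply. To our knowledge, the best general criterion in that case comes from comparison with a branching process [10,11], and it gives the constant $1$ in place of $e$. It is also known that noise can sharpen a response [12] and can create bistability that rate equations miss [13]. But those results do not say whether a network can beat the equilibrium threshold.

Here we give two answers. First, we raise the constant from $1$ to its optimal value $e$ for arbitrary wiring, in the limit where single molecules have little effect. Second, we construct one-way networks with strong repressors that switch strictly below the equilibrium threshold.

## The problem

Gene $i=1,\dots,N$ has $n_i$ protein molecules. It gains one at rate $b_i(n)$ and loses one at rate $\gamma_in_i$, where
$$b_i(n)=\gamma_i\Lambda_i\,p_i(n),\qquad p_i(n)=\exp\Big(\sum_jK_{ij}n_j\Big). \tag{2}$$
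Here $\gamma_i,\Lambda_i>0$ and $-\infty<K_{ij}\le0$. For two genes, this is the $\delta t\to0$ limit of the model in [2,3], with $e^{h_P}=\gamma\Lambda\,\delta t$ and $e^{-h_S}=\gamma\,\delta t$. We call the network *reciprocal* if $K_{ij}=K_{ji}$.

The process is irreducible and is dominated by the unrepressed one. It therefore has a unique stationary distribution $\pi$, with all moments finite. Write $P_t$ for the transition kernel and $\gamma_{\min}=\min_i\gamma_i$. The *relaxation time* $\tau$ is defined by
$$-\frac1\tau=\sup_n\ \limsup_{t\to\infty}\frac1t\ln\|P_t(n,\cdot)-\pi\|_{\rm TV}.$$
We call a family of networks a *switch* if $\gamma_{\min}\tau$ is unbounded. Its memory then outlasts its longest-lived protein by an arbitrarily large factor.

One molecule of $j$ blocks a production event of $i$ with probability $\kappa_{ij}=1-e^{K_{ij}}$. We measure the total repression by
$$A_{ij}=\kappa_{ij}\Lambda_j,\qquad \rho=\text{spectral radius of }A,\qquad L=\max_i\sum_jA_{ij}. \tag{3}$$
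We call the $i$th row sum the *load* on gene $i$. Always $\rho\le L$. For the toggle, $\rho=L=\Lambda(1-e^K)$, so Eq. (1) becomes $\rho=e$ at large protein numbers.

## The Uncoupled critical point of a general network

The Uncoupled approximation treats the protein numbers as independent Poisson variables, with means $m_i$. Averaging Eq. (2) over them gives
$$\dot m_i=\gamma_i\Big[\Lambda_i\exp\Big(-\sum_j\kappa_{ij}m_j\Big)-m_i\Big]. \tag{4}$$
Ref. [2] averages the exponent instead, which replaces $\kappa_{ij}$ by the larger number $|K_{ij}|$. We call this the $|K|$ version of Eq. (4). The two versions agree to first order in $K$.

**Proposition 1.** *If $\rho<e$, then Eq. (4) has exactly one fixed point, and it attracts every nonnegative solution.*

The proof is in Appendix A. Within the approximation, then, no design improves on the toggle. We next turn to the exact process.

## Two classes of networks that cannot switch below $e$

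Two numbers describe the effect of a single molecule:
$$k=\max_{i,j}|K_{ij}|,\qquad \nu=\max_j\frac1{\gamma_j}\sum_i\gamma_i\Lambda_i\kappa_{ij}^2 .$$
The first bounds its effect on any one gene. The second sums its squared effect over all attempted production events during its lifetime. If the lifetimes are comparable and the sums $\sum_i\Lambda_i\kappa_{ij}$ are bounded, then $\nu=O(k)$.

**Theorem 1 (weak molecules, any wiring).** *If*
$$\theta=1-e^{2k}\Big(\frac\rho e+\nu\Big)>0,$$
*then $\gamma_{\min}\tau\le2/\theta$.*

The number of genes does not enter, and the protein numbers need not be large. Appendix B gives the proof, together with a bound at finite times.

The second class allows molecules of any strength. The result adapts the equilibrium methods of [4–9] to our setting. We include it because it is the benchmark for the example that follows.

**Theorem 2 (reciprocal wiring).** *If the network is reciprocal and $\rho<e$, then*
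$$\gamma_{\min}\tau\le\exp\int_0^1\frac{C(u)-1}{u}\,du<\infty,\qquad C(u)=\frac{e^{uL/2}}{1-\sqrt{u\rho/e}} .$$

This bound depends only on $\rho$ and $L$, whatever the lifetimes are (Appendix C). We show below that $e$ cannot be increased in either theorem.

## Building a switch below the critical point

**Theorem 3.** *There are a constant $c>0$ and networks with arbitrarily many genes $N$ that have the following properties.*

1. *$\rho<2.51$ and $L\le8.01$. Also $\gamma_{\min}=1$, and all $\gamma_i$, $\Lambda_i$ and $|K_{ij}|$ are bounded independently of $N$.*
2. *Each version of the Uncoupled equations has exactly one fixed point.*
3. *$\tau\ge e^{cN}$. Moreover, there are two states $n^+$ and $n^-$ with*
$$\|P_t(n^+,\cdot)-P_t(n^-,\cdot)\|_{\rm TV}\ge1-e^{-cN}\qquad\text{for all }t\le e^{cN}.$$

*A second family has the same properties, with $L<2.68$ in place of the bounds on $\rho$ and $L$ in item 1.*

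In the second family, the load on every individual gene is below $e$.

**The circuit.** We replace each gene of the toggle by $M$ identical *cascades*. A cascade is a tree of genes in layers $1,\dots,\ell$, with $\ell$ odd.

- Layer 1 holds the leaves, and layer $\ell$ holds a single root.
- Each gene in layer $r+1$ is repressed by its own $d_r$ children in layer $r$, with coupling $-J$. We take $d_1=1$.
- Genes in layer $r$ have unrepressed level $\Lambda_r$ and decay rate $\omega^{r-1}$. We take $\Lambda_\ell=1$.
- Every root represses every leaf on the opposite side, with coupling $-\beta/M$.

The *output* of a side is $\beta/M$ times its total number of root proteins. An output $x$ multiplies the production of the opposite leaves by $e^{-x}$, and we call it their *input*.

Now hold the input of one isolated cascade fixed at $x$. Let $f(x)$ be $\beta$ times its stationary mean number of root proteins.

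**Lemma 1.** *Fix the cascade and $\beta$. Suppose that $0<x_-<x_+$, with $f(x_-)>x_+$ and $f(x_+)<x_-$. Then item 3 of Theorem 3 holds for some $c>0$ and all large $M$.*

The proof is in Methods A. The hypothesis holds whenever $f$ has a fixed point $x_*$ with $f'(x_*)<-1$: take $x_\pm=x_*\pm\eta$ with $\eta$ small.

As a first application, take $\ell=1$. The two side totals then form the ordinary toggle, with $\Lambda=M$ and $K=-\beta/M$. Here $f(x)=\beta e^{-x}$, and the slope condition is $\beta>e$. This network is reciprocal, with $\rho=L\le\beta$ and $k,\nu=O(1/M)$. So the constant $e$ is sharp in Theorems 1 and 2.

**The response of a cascade.** For $\ell\ge3$, we make each layer much faster than the one that represses it.

**Lemma 2.** *As $J,\omega\to\infty$, $f(x)$ tends to $f_\infty(x)=\beta q_\ell$, where*
$$q_2=\exp(-\Lambda_1e^{-x}),\qquad q_{r+1}=(1-c_rq_r)^{d_r},\qquad c_r=1-e^{-\Lambda_r}\quad(r\ge2). \tag{5}$$

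The proof is in Methods B. Here $q_r$ is the probability that a gene in layer $r$ is unblocked. Similar recursions describe games on random trees, where the Poisson case again has threshold $e$ [14].

Eq. (5) shows what Uncoupling misses. A fast gene responds to whether its slow repressor is present, and not to the repressor's average level. The gene is therefore empty with probability $1-c_rq_r$, whereas a Poisson variable of the same mean gives $e^{-\Lambda_rq_r}$. A reciprocal network cannot use lifetimes in this way, since its stationary distribution does not depend on them.

At a fixed point $x_*$ of $f_\infty$, the chain rule gives
$$f_\infty'(x_*)=-x_*\,\Lambda_1e^{-x_*}\prod_{r=2}^{\ell-1}\frac{d_rc_rq_r}{1-c_rq_r}. \tag{6}$$
If this is below $-1$, the strict inequalities of Lemma 1 hold for $f_\infty$. They then hold for $f$ at sufficiently large $J$ and $\omega$, which we fix before letting $M$ grow.

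**The first family.** Take $\ell=3$, $d_2=1$, and
$$\Lambda_1=0.15\,e^{1.335},\qquad c_2=\tfrac56e^{0.15},\qquad\beta=8.01 .$$
At $x_*=1.335$ we have $q_2=e^{-0.15}$ and $q_3=1/6$, so $f_\infty(x_*)=x_*$. Eq. (6) gives the slope
$$-1.335\times0.15\times5=-1.00125 .$$
The loads on the three layers are at most $8.01$, $\Lambda_1<0.5701$ and $\Lambda_2=-\ln(1-c_2)<3.45$. Every row sum of $A^3$ is at most their product. Hence
$$\rho^3<8.01\times0.5701\times3.45<15.76<2.51^3 .$$

**The second family.** Take $y$ slightly above $1/6$, and put $q=(1-y)^5$. Choose
$$\Lambda_1=-e\ln q,\qquad\beta=1/q,\qquad d_r=5,\quad c_r=y/q\quad(2\le r<\ell).$$
At $x_*=1$, every $q_r$ equals $q$, and $f_\infty(1)=1$. The slope has magnitude
$$(-\ln q)\Big(\frac{5y}{1-y}\Big)^{\ell-2},$$
which exceeds $1$ for large odd $\ell$. The loads are at most $\beta$, $\Lambda_1$ and $-5\ln(1-y/q)$. As $y\downarrow1/6$, these tend to
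$$2.488\ldots,\qquad 2.478\ldots,\qquad 5\ln\frac{3125}{1829}=2.678\ldots$$
So $L<2.68$ when $y$ is close enough to $1/6$.

This proves items 1 and 3 for both families. Item 2 follows from Proposition 1 for Eq. (4), and from Methods C for the $|K|$ version.

## When to trust the Uncoupled critical point

The results give the following infima for the values of $\rho$ at which a switch is possible.

| Class of networks | Threshold for $\rho$ |
|---|---|
| Reciprocal, with $L$ bounded | $e$ |
| Any wiring, with $k,\nu\to0$ | $e$ |
| All repression networks | between $1$ and $2.51$ |

The lower bound in the last row is the branching criterion, recalled in Appendix B. We have not determined the exact constant in that row.

Two restrictions on the examples matter. They use widely separated lifetimes, and we do not know whether a network with equal lifetimes can switch below $e$. They also use large couplings $J$, so the matrix $|K_{ij}|\Lambda_j$ has a large spectral radius, even though the $|K|$ equations have only one fixed point. We do not know whether a spectral radius below $e$ for that larger matrix always excludes a switch.

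## Conclusions

The constant $e$ found by Uncoupling two genes is a sharp limit for two broad classes of stochastic networks: reciprocal ones with bounded loads, and arbitrarily wired ones whose molecules are individually weak. Outside these classes, a slow, strong repressor acting on a fast target allows a switch below the equilibrium threshold. The Uncoupled fixed points do not depend on lifetimes, and in our examples they miss this switch entirely.

## Methods

### A. Persistence of the two states

Here we prove Lemma 1. Constants may depend on the cascade, $\beta$ and $x_\pm$, but not on $M$.

*An ordering.* Give each gene an independent Poisson stream of proposed molecules, at rate $\gamma_i\Lambda_i$. Each proposal carries an exponential lifetime of rate $\gamma_i$ and a uniform mark in $[0,1]$. It is accepted if its mark is at most the current $p_i$. All copies below use the same proposals.

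For two copies of a cascade, write $\xi\preceq\xi'$ if $\xi'$ contains all molecules of $\xi$ in the odd layers, and $\xi$ contains all molecules of $\xi'$ in the even layers. This order persists as long as the input of $\xi$ is at least that of $\xi'$. Indeed, a decay removes the same molecule from every copy that has it, and each $p_i$ decreases with the counts in the preceding layer (or with the input, for a leaf). Since $\ell$ is odd, the root count increases in this order.

*Reference copies.* For each of the $2M$ cascades, build two stationary copies, layer by layer, from proposals on the whole time axis. The *high* copy has constant input $x_-$, and the *low* copy has constant input $x_+$. The low copy lies below the high one. Their molecule sets are nested, so the counts of all reference copies form a Markov chain $Z_t$. Different cascades are independent.

Call a time *good* if, on both sides, the output of the high copies exceeds $x_+$ and the output of the low copies is less than $x_-$.

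Fix $Z_0=z$. Start a network $n^+(t)$ with side 1 equal to its high copies and side 2 equal to its low copies. Start $n^-(t)$ the other way round.

While all times are good, side 1 of $n^+$ stays above its high copies, and side 2 stays below its low copies. This follows by induction over events. If it holds now, side 1 receives an input below $x_-$ and side 2 receives an input above $x_+$, so the next event preserves both orders. The mirror statement holds for $n^-$.

The same induction, without assuming good times, shows that $n^+$ always lies above $n^-$ on side 1 and below it on side 2. Let $E$ be the set of states in which the output of side 1 exceeds $x_+$. Then $n^-(t)\in E$ implies $n^+(t)\in E$. Hence
$$\|P_t(n^+,\cdot)-P_t(n^-,\cdot)\|_{\rm TV}\ge\Pr\big(n^+(t)\in E,\ n^-(t)\notin E\big)\ge{\Pr}_z\big([0,t]\text{ is good}\big). \tag{7}$$

*Bad times are rare.* Over an interval of length $\delta$, a root count changes by at most the number of proposals that begin or expire in that interval. In stationarity, this number has mean $2\gamma_\ell\delta$. Both it and the root count have all exponential moments.

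Choose $\delta$ so that $2\beta\gamma_\ell\delta$ is smaller than both $f(x_-)-x_+$ and $x_--f(x_+)$. Chernoff's bound over the independent cascades shows that the interval contains a bad time with probability at most $4e^{-c_1M}$. So $[0,M]$ contains a bad time with probability $O(Me^{-c_1M})$.

*The reference chain forgets quickly.* Run two versions of $Z$ from independent stationary states, with common proposals after time $0$. Put $s=M/\ell$.

Suppose that the layers below $r$ agree from time $(r-1)s$ onward. Then layer $r$ agrees from time $rs$ onward, unless one of its initial molecules, or one proposed before $(r-1)s$, survives until $rs$. The expected number of such survivors is at most $3\Lambda_re^{-s}$ per gene.

Let $D(z)$ be the total variation distance from stationarity at time $M$, starting from $z$. We have shown that its stationary mean is $O(Me^{-M/\ell})$.

*Iteration.* For large $M$, both estimates are at most $\varepsilon^2$, where $\varepsilon=e^{-c_2M}$. Let $S$ be the set of $z$ for which $D(z)\le\varepsilon$ and the probability of a bad time in $[0,M]$ is at most $\varepsilon$. By Markov's inequality, $S$ has stationary probability at least $1-2\varepsilon$.

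From any $z\in S$, with probability at least $1-4\varepsilon$, the interval $[0,M]$ is good and $Z_M\in S$. So, for $z\in S$, the right side of Eq. (7) is at least
$$(1-4\varepsilon)^{\lceil t/M\rceil}\qquad(t>0).$$
Since $N$ is a constant multiple of $M$, both assertions of item 3 follow. ∎

### B. Separating the lifetimes

Here we prove Lemma 2. Work with a stationary cascade. A leaf count is Poisson with mean $\Lambda_1e^{-x}$, so a leaf is empty with probability $q_2$.

Consider a gene in layer $r+1$, with production factor $p(t)$. Given its children's trajectories, its count at time $0$ is Poisson with mean $\Lambda_{r+1}\bar p$, where
$$\bar p=\int_0^\infty\gamma_{r+1}e^{-\gamma_{r+1}s}\,p(-s)\,ds .$$
Each child jumps at mean rate at most $2\gamma_r\Lambda_r$. Hence $\mathbb E|p(-s)-p(0)|\le2d_r\gamma_r\Lambda_rs$. Let $I$ indicate that all the children are empty at time $0$. Since $|p(0)-I|\le e^{-J}$,
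$$\mathbb E|\bar p-I|\le\frac{2d_r\Lambda_r}{\omega}+e^{-J}\longrightarrow0 .$$

Suppose that $\mathbb EI\to q_{r+1}$. Then the gene's mean count tends to $\Lambda_{r+1}q_{r+1}$, and its probability of being empty tends to $1-c_{r+1}q_{r+1}$. Genes with disjoint subtrees are independent. Induction over the layers gives Eq. (5), and $f\to\beta q_\ell$. ∎

### C. The $|K|$ equations for the examples

At a fixed point of $m_i=\Lambda_i\exp(\sum_jK_{ij}m_j)$, all leaves on one side receive a common input $x\in[0,\beta]$. This input determines that side layer by layer, and hence determines its output $\hat f(x)$.

Each leaf has mean at least $\eta_0=\Lambda_1e^{-\beta}$. The derivative of a layer-2 mean with respect to $x$ is therefore $O(Je^{-J\eta_0})$. Each later layer multiplies this bound by $O(J)$. Thus
$$\sup_{[0,\beta]}|\hat f'|=O\big(J^{\ell-1}e^{-J\eta_0}\big)<1$$
for large $J$. The two inputs solve $x=\hat f(x')$ and $x'=\hat f(x)$, which then have exactly one solution. ∎

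## Appendix A: The Uncoupled equations

Here we prove Proposition 1, using the square-root variables of [6]. Put $u_i=\sqrt{m_i/\Lambda_i}$ and
$$T_i(u)=\exp\Big(-\tfrac12\sum_jA_{ij}u_j^2\Big).$$
The function $e^{-s^2/2}$ has Lipschitz constant $e^{-1/2}$, and $(\sum_jA_{ij}u_j^2)^{1/2}$ is a seminorm. Therefore
$$|T_i(u)-T_i(u')|^2\le\frac1e\sum_jA_{ij}(u_j-u_j')^2 .$$
By Brouwer's theorem, $T$ has a fixed point $u^*\in[0,1]^N$.

Under Eq. (4), $u_i(t)^2$ is an exponentially weighted average of its initial value and the past values of $T_i(u)^2$. The function $y\mapsto(\sqrt y-u_i^*)^2$ is convex. So the finite numbers $D_i=\limsup_t(u_i(t)-u_i^*)^2$ satisfy $D\le AD/e$. Iterating this inequality gives $D=0$ when $\rho<e$. ∎

## Appendix B: Weak molecules

Here we prove Theorem 1 by a gradient estimate in the manner of Bakry and Émery [15]. Related identities for reversible particle systems appear in [16]. Our estimate holds state by state, so it needs no formula for $\pi$. The constant $e$ appears because we sum the gradient over the molecules that are actually present.

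### 1. Weights

Fix $\rho'>\rho$ with $\theta'=1-e^{2k}(\rho'/e+\nu)>0$. The row vector $w=\mathbf 1^{\mathsf T}\sum_{s\ge0}(A/\rho')^s$ is positive and satisfies $wA\le\rho'w$. With $\mu_j=\gamma_j\Lambda_j/w_j$, this reads
$$\sum_iw_i\kappa_{ij}\le\rho'\gamma_j/\mu_j . \tag{B1}$$

### 2. An identity

Let $\mathcal L$ be the generator. Take $0\le F\le1$ and put $F_t=P_tF$. Write $\mathbf e_j$ for a unit vector and $r_{ij}=e^{|K_{ij}|}-1$. Define
$$\psi_j(n)=F_t(n)-F_t(n-\mathbf e_j),\qquad a_i=F_t(n+\mathbf e_i)-F_t(n),$$
$$\Delta^{\pm}_{ij}=\psi_j(n\pm\mathbf e_i)-\psi_j(n),\qquad \Gamma_j=n_j\psi_j^2 .$$
Below, any term involving a negative count has coefficient zero.

For $n_j\ge1$ we have $b_i(n-\mathbf e_j)=(1+r_{ij})b_i(n)$. Subtracting the backward equations at $n$ and $n-\mathbf e_j$ gives
$$\partial_t\psi_j=\sum_ib_i\big[\Delta^+_{ij}+r_{ij}(\Delta^+_{ij}-a_i)\big]+\sum_i\gamma_i(n_i-\delta_{ij})\Delta^-_{ij}-\gamma_j\psi_j .$$
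Applying the generator directly gives
$$\mathcal L\Gamma_j=b_ja_j^2-\gamma_j\Gamma_j+n_j\sum_ib_i\big[2\psi_j\Delta^+_{ij}+(\Delta^+_{ij})^2\big]+n_j\sum_i\gamma_i(n_i-\delta_{ij})\big[2\psi_j\Delta^-_{ij}+(\Delta^-_{ij})^2\big].$$
Subtracting $\partial_t\Gamma_j=2n_j\psi_j\partial_t\psi_j$, we find
$$\begin{aligned}(\mathcal L-\partial_t)\Gamma_j={}&b_ja_j^2+\gamma_j\Gamma_j+n_j\sum_i\gamma_i(n_i-\delta_{ij})(\Delta^-_{ij})^2\\&+n_j\sum_ib_i\big[(\Delta^+_{ij}-r_{ij}\psi_j)^2-r_{ij}^2\psi_j^2+2r_{ij}\psi_ja_i\big].\end{aligned} \tag{B2}$$

### 3. The estimate

Since $r_{ij}\le e^k\kappa_{ij}$, we have $\sum_ib_ir_{ij}^2\le e^{2k}\nu\gamma_j$. Put
$$\Gamma=\sum_j\mu_j\Gamma_j,\qquad S_i=\sum_j\mu_jn_jr_{ij}\psi_j .$$
Drop the squares containing $\Delta^\pm$ from Eq. (B2), sum with the weights $\mu_j$, and use $\mu_ia_i^2+2a_iS_i\ge-S_i^2/\mu_i$. This gives
$$(\mathcal L-\partial_t)\Gamma\ge(1-e^{2k}\nu)\sum_j\mu_j\gamma_j\Gamma_j-\sum_i\frac{b_iS_i^2}{\mu_i}. \tag{B3}$$

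Let $X_i=\sum_j|K_{ij}|n_j$. Because $r_{ij}^2\le e^{2k}|K_{ij}|\kappa_{ij}$, the Cauchy–Schwarz inequality gives
$$S_i^2\le e^{2k}X_i\sum_j\kappa_{ij}\mu_j^2\Gamma_j .$$
In every state,
$$b_iX_i=\gamma_i\Lambda_iX_ie^{-X_i}\le\gamma_i\Lambda_i/e .$$
Combining these two bounds with Eq. (B1),
$$\sum_i\frac{b_iS_i^2}{\mu_i}\le\frac{e^{2k}}e\sum_j\mu_j^2\Gamma_j\sum_iw_i\kappa_{ij}\le\frac{e^{2k}\rho'}e\sum_j\mu_j\gamma_j\Gamma_j .$$
Eq. (B3) now gives $(\mathcal L-\partial_t)\Gamma\ge\theta'\gamma_{\min}\Gamma$.

### 4. Relaxation

Differentiate $P_s[\Gamma(F_{t-s})]$ in $s$. This is justified because every term grows at most polynomially in $n$, and the process has all moments. We obtain
$$\Gamma(F_t)\le e^{-\theta'\gamma_{\min}t}P_t\Gamma(F).$$
Now $\Gamma(F)\le\sum_i\mu_in_i$ and $\mathbb E\,n_i(t)\le\max(n_i,\Lambda_i)$. Taking the supremum over $F$ gives, for $n_j\ge1$,
$$\|P_t(n,\cdot)-P_t(n-\mathbf e_j,\cdot)\|_{\rm TV}^2\le e^{-\theta'\gamma_{\min}t}\sum_i\frac{\mu_i}{\mu_j}\max(n_i,\Lambda_i). \tag{B4}$$

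Remove molecules one at a time to compare any starting state with the empty state. The resulting prefactor is polynomial in $n$, so it can be averaged over $\pi$. Hence $\gamma_{\min}\tau\le2/\theta'$. Letting $\rho'\downarrow\rho$ proves Theorem 1. ∎

If $\rho'$ can be chosen above $L$, then $1\le w_j\le N/(1-L/\rho')$. The prefactor in Eq. (B4) is then polynomial in $N$ as well.

For comparison, here is the branching criterion [10,11]. Couple two copies through common proposals, and let $D_i=\mathbb E|n_i-n_i'|$. Then
$$\dot D_i\le\gamma_i\Big(\Lambda_i\sum_j\kappa_{ij}D_j-D_i\Big).$$
For $\rho<\rho'<1$, Eq. (B1) shows that $\sum_iD_i/\mu_i$ decays at rate at least $(1-\rho')\gamma_{\min}$. So every network with $\rho<1$ has $\gamma_{\min}\tau\le1/(1-\rho)$.

## Appendix C: Reciprocal networks

Here we prove Theorem 2. The first step follows the density recursion of Michelen and Perkins [6]. The second follows the localization arguments of [7–9].

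For positive activities $z$, put
$$\pi_z(n)=\frac1{Z(z)}\prod_i\frac{z_i^{n_i}}{n_i!}\,\exp\Big(\sum_{i<j}K_{ij}n_in_j+\sum_iK_{ii}\binom{n_i}2\Big).$$
The network satisfies detailed balance with respect to $\pi=\pi_\Lambda$.

### 1. Bounding the covariance

Fix $u\in(0,1]$, and consider $0<z\le u\Lambda$. The mean counts are $m_i=z_iQ_i(z)$, where
$$Q_i(z)=\partial_i\ln Z(z)=\frac{Z(z^{i,1})}{Z(z)}\le1,\qquad z^{i,s}_j=z_j(1-s\kappa_{ij}).$$
Integrating $\ln Z$ along $z^{i,s}$ gives
$$-\ln Q_i(z)=\int_0^1\sum_j\kappa_{ij}z_jQ_j(z^{i,s})\,ds . \tag{C1}$$
In particular, $Q_i\ge e^{-uL}$.

For a vector $h$, let $g_i(z)=\mathrm{Cov}_z(n_i,h\cdot n)/m_i$. This is the derivative of $\ln m_i$ when $\ln z$ moves in the direction $h$. Differentiating Eq. (C1),
$$g_i(z)=h_i-\int_0^1\sum_j\kappa_{ij}z_jQ_j(z^{i,s})\,g_j(z^{i,s})\,ds .$$

Let $G_i=\sup_{0<z\le u\Lambda}\sqrt{Q_i}\,|g_i|$. It is finite, because $Q_i$ is smooth and positive on the closed box. The Cauchy–Schwarz inequality, Eq. (C1) and $-Q\ln Q\le1/e$ give
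$$G_i\le|h_i|+\Big(\frac ue\sum_jA_{ij}G_j^2\Big)^{1/2}.$$

For $\rho<\rho'<e$, choose $v>0$ with $Av\le\rho'v$, as in Appendix B. In the norm $\|h\|=\max_i|h_i|/\sqrt{v_i}$, we obtain
$$\|g\|\le e^{uL/2}\|G\|\le\frac{e^{uL/2}}{1-\sqrt{u\rho'/e}}\,\|h\| .$$
Letting $\rho'\downarrow\rho$, every eigenvalue of $\mathrm{diag}(m)^{-1}\mathrm{Cov}_z(n)$ is at most $C(u)$. Equivalently,
$$\mathrm{Var}_z(h\cdot n)\le C(u)\sum_jm_jh_j^2 .$$
For bounded $F$, choose $h_j=\mathrm{Cov}_z(F,n_j)/m_j$ and apply Cauchy–Schwarz once more:
$$\sum_j\frac{\mathrm{Cov}_z(F,n_j)^2}{m_j}\le C(u)\,\mathrm{Var}_zF . \tag{C2}$$

### 2. Revealing the molecules

Draw $n$ from $\pi$, and reveal each molecule at an independent uniform time in $[0,1]$. Let $R_s$ count the molecules revealed by time $s$. Given the history, the remainder $n-R_s$ has law $\pi_z$, with
$$z_j=(1-s)\Lambda_jp_j(R_s)\le(1-s)\Lambda_j .$$

Write $m_j$, $\mathrm{Cov}_s$ and $\mathrm{Var}_s$ for the conditional means of the remainder and the conditional covariances and variances. A molecule of type $j$ is revealed at rate $m_j/(1-s)$. Revealing it reweights the conditional law by $n_j-R_{s,j}$. The conditional mean of $F(n)$ is a martingale, and at this event it jumps by $\mathrm{Cov}_s(F,n_j)/m_j$.

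Hence $V(s)=\mathbb E\,\mathrm{Var}_sF$ satisfies, by Eq. (C2),
$$-V'(s)=\frac1{1-s}\,\mathbb E\sum_j\frac{\mathrm{Cov}_s(F,n_j)^2}{m_j}\le\frac{C(1-s)}{1-s}V(s).$$
Integrating,
$$\mathrm{Var}_\pi F\le\frac{V(1-u)}u\exp\int_u^1\frac{C(v)-1}v\,dv .$$

As $u\to0$, two or more molecules remain hidden with probability $O(u^2)$. Therefore
$$V(1-u)\le\mathbb E\big[F(n)-F(R_{1-u})\big]^2\le u\,\mathbb E\sum_jn_j\big[F(n)-F(n-\mathbf e_j)\big]^2+O(u^2).$$
The last expectation is at most $1/\gamma_{\min}$ times the Dirichlet form of the network. Also $C(v)-1=O(\sqrt v)$, so the integral converges at $0$. The spectral gap $\lambda$ thus satisfies
$$\lambda\ge\gamma_{\min}\exp\Big(-\int_0^1\frac{C(v)-1}v\,dv\Big).$$
Reversibility gives $\|P_t(n,\cdot)-\pi\|_{\rm TV}\le\pi(n)^{-1/2}e^{-\lambda t}$, so $\tau\le1/\lambda$. ∎
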